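\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\B}{\mathbb{B}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\be}{=_{\beta\eta}}
\newcommand{\side}{\mathrm{side}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\F}{\displaystyle\frac}

\begin{document}

\title{Counting distinguishable proofs\\ in intuitionistic propositional logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two proofs of a formula are distinguishable if some test, run under consistent hypotheses, answers true on one and false on the other. In intuitionistic propositional logic with all its connectives, a formula has finitely many distinguishable proofs, and we give an algorithm that counts and lists them. Deciding the parity of this number is \textsc{Tower}-complete. When all atoms occur under negations, it is also the number of proofs modulo $\beta\eta$. We use this to show that uniqueness of proofs modulo $\beta\eta$ is co\textsc{Nexptime}-hard.
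\end{abstract}

\section{Introduction}

This paper is about counting the proofs of an intuitionistic propositional formula $F$, two proofs being counted as different when a proof of $F\to\top\vee\top$ can tell them apart under consistent hypotheses. David and Zaionc \cite{DZ} count normal proofs. Because a case analysis can be repeated at will, they keep only the proofs they call fair, and their number depends on this syntactic choice. Counting up to observation needs no such choice.

We show that the number of distinguishable proofs is finite and can be computed, together with one proof in each class. We also show that indistinguishability is exactly $\beta\eta$-equality plus the rule that an atom has at most one proof. Thus the free bicartesian closed category on subterminal objects has finite and computable hom-sets. In particular, isomorphism, retraction and higher-order unification are decidable in it. The algorithm is not elementary, and we prove that this cannot be avoided even for the last binary digit of the answer.

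The equivalence is the coarsest one that keeps true and false apart. It records the choices a proof makes between disjuncts, so a formula without $\vee$ has at most one class. It coincides with $\beta\eta$ on formulae whose atoms all occur under negations. This gives an algorithm for $\beta\eta$ on these formulae, and lower bounds for $\beta\eta$ in general. We do not give an algorithm for $\beta\eta$ on arbitrary formulae, and we do not treat classical proofs.

Normal proofs of implicational formulae were counted by Ben-Yelles \cite{BY}; see also Hirokawa \cite{Hi} and Wells and Yakobowski \cite{WY}. Scherer and R\'emy \cite{SR} studied uniqueness of proofs modulo $\beta\eta$ with disjunction, and Scherer \cite{Sc} proved that $\beta\eta$ is decidable and complete for finite sets in the presence of $\bot$. Our problem is an instance of $\lambda$-definability in a finite model. Without atoms every element is definable \cite{AU,Sc}. With an atom that has two elements or more, definability is undecidable (Loader \cite{Lo}, Joly \cite{Jo}). We settle the case in between, where atoms have at most one element and disjunction is present. The closest positive result is Padovani's \cite{Pa}, who computes the observational classes of pure $\lambda$-terms over one base type with constants. Our main tool is the interpolation argument of Baker and Pixley \cite{BP} from universal algebra.

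\section{The logic}

\subsection{Formulae and proofs}

\begin{defn}
Let $\mathcal A$ be a finite set of atoms. Formulae are built from $\mathcal A$, $\top$ and $\bot$ with $\to$, $\wedge$ and $\vee$. We write $\neg A$ for $A\to\bot$ and $\B$ for $\top\vee\top$. Proofs are the terms typed by the following rules.
\begin{center}
$\F{}{\Gamma,x:A\vdash x:A}$\qquad
$\F{}{\Gamma\vdash\star:\top}$\qquad
$\F{\Gamma\vdash M:\bot}{\Gamma\vdash\varepsilon M:A}$

\medskip
$\F{\Gamma,x:A\vdash M:B}{\Gamma\vdash\lambda x.M:A\to B}$\qquad
$\F{\Gamma\vdash M:A\to B\quad\Gamma\vdash N:A}{\Gamma\vdash(M\ N):B}$

\medskip
$\F{\Gamma\vdash M:A_1\quad\Gamma\vdash N:A_2}{\Gamma\vdash\langle M,N\rangle:A_1\wedge A_2}$\qquad
$\F{\Gamma\vdash M:A_1\wedge A_2}{\Gamma\vdash(M\ \pi_i):A_i}$\qquad
$\F{\Gamma\vdash M:A_i}{\Gamma\vdash\omega_iM:A_1\vee A_2}$

\medskip
$\F{\Gamma\vdash M:A_1\vee A_2\quad\Gamma,x_1:A_1\vdash N_1:C\quad\Gamma,x_2:A_2\vdash N_2:C}{\Gamma\vdash(M\ [x_1.N_1,x_2.N_2]):C}$
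\end{center}
A proof of $F$ is a closed term of type $F$. A context is \emph{consistent} if it has no term of type $\bot$. We put $\true=\omega_1\star$ and $\false=\omega_2\star$.
\end{defn}

The relation $\be$ is the congruence on typed terms in context generated by the usual $\beta$-rules and by the following $\eta$-rules.
\begin{itemize}
\item $M=\lambda x.(M\ x)$, \ $M=\langle(M\ \pi_1),(M\ \pi_2)\rangle$, \ and $M=\star$ at type $\top$.
\item $N[z:=M]=(M\ [x_1.N[z:=\omega_1x_1],\ x_2.N[z:=\omega_2x_2]])$.
\item $N=\varepsilon M$ whenever $M$ has type $\bot$.
\end{itemize}

A term is \emph{neutral} if it is a variable followed by projections and applications to normal terms. It is \emph{normal} if it is neutral, or an introduction with normal subterms, or a case analysis of a neutral term with normal branches, or $\varepsilon M$ with $M$ neutral.

\begin{thm}\label{normal}
Every term $\Gamma\vdash t:A$ is $\beta\eta$-equal to a normal term. All the types in a normal term are subformulae of $A$ or of formulae of $\Gamma$.
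\end{thm}
\begin{proof}
See \cite[chapter 10]{GLT}.
\end{proof}

\subsection{Tables}

\begin{defn}
\begin{enumerate}
\item A \emph{valuation} $v$ makes each atom true or false. The set $|X|_v$ is a singleton if the atom $X$ is true, and is empty otherwise. This is extended to formulae by reading $\top,\bot,\wedge,\vee,\to$ as singleton, empty set, product, disjoint union and set of all functions. The elements of $|A|_v$ are the \emph{values} of $A$. Those of $A_1\vee A_2$ are written $(i,a)$.
\item An \emph{environment} of $\Gamma$ is a pair $e=(v,\rho)$ with $\rho(x)\in|A|_v$ for each $x:A$ in $\Gamma$. A term $\Gamma\vdash t:B$ has a value $t(e)\in|B|_v$, defined in the obvious way.
\item A \emph{table} for $F$ is a choice of an element of $|F|_v$ for each $v$. The values of a proof of $F$ form its table. We write $t\approx u$ if $t$ and $u$ have the same table, and $\#(F)$ for the number of tables of proofs of $F$.
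\end{enumerate}
\end{defn}

\noindent{\bf Remarks}

The set $|A|_v$ is finite, and it is non-empty iff $v$ satisfies $A$. Hence $\#(F)$ is finite. The difficulty is to know which tables come from proofs.

Values are invariant under $\be$. By theorem \ref{normal}, adding atoms to $\mathcal A$ therefore does not change $\#(F)$.

\subsection{Distinguishable proofs}

\begin{defn}
Two proofs $t,u$ of $F$ are \emph{distinguishable} if there are a consistent context $\Gamma$ and a term $\Gamma\vdash M:F\to\B$ such that $(M\ t)\be\true$ and $(M\ u)\be\false$.
\end{defn}

\begin{thm}\label{identity}
For proofs $t,u$ of $F$, the following are equivalent.
\begin{enumerate}
\item $t$ and $u$ are not distinguishable.
\item $t\approx u$.
\item $t$ and $u$ are equal in the congruence generated by $\beta\eta$ and by the equations $M=N$ for all terms $M,N$ of the same atomic type.
\end{enumerate}
\end{thm}

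Our main result is the next one.

\begin{thm}\label{main}
From a formula $F$ one can compute $\#(F)$ and a list containing one proof of $F$ from each class of $\approx$. The running time is bounded by a tower of exponentials whose height is linear in the size of $F$.
\end{thm}

We say that a formula is \emph{built from negations} if each occurrence of an atom lies inside a subformula $\neg A$. We will see (corollary \ref{beta}) that $\#(F)$ is then the number of proofs of $F$ modulo $\beta\eta$.

Let $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. The class \textsc{Tower} consists of the problems decidable in time $\tow(p(n))$ for some elementary function $p$. Hardness for it is with respect to elementary reductions \cite{Sz}.

\begin{thm}\label{lower}
\begin{enumerate}
\item Deciding whether $\#(F)=1$ is co\textsc{Nexptime}-hard.
\item Deciding whether $\#(F)$ is even is \textsc{Tower}-complete.
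\end{enumerate}
Both lower bounds hold for formulae built from negations, and hence for the number of proofs modulo $\beta\eta$.
\end{thm}

For comparison, deciding whether $\#(F)=0$ is \textsc{Pspace}-complete \cite{St}. The three theorems are proved in the next section.

\section{Proof of the main results}

\subsection{The idea of the proof}

To decide whether a table comes from a proof, we search for a term that takes prescribed values at some environments. As in \cite{DZ}, each such goal gets an unknown, the possible last rules of a normal term give an equation, and we take the least solution.

The obstacle is the rule for $\lambda$. Prescribing one value for $\lambda x.t$ prescribes a value of $t$ for every value of $x$, so the number of environments grows without bound during the search. We remove the obstacle by showing that every formula has a majority term. It follows that prescriptions which can be met two at a time can be met all together. With only two environments there are finitely many kinds of hypotheses, and the system is finite.

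\subsection{Some preliminary results}

\begin{lem}\label{majority}
For each formula $A$ there is a closed term $m_A:A\to A\to A\to A$ which, in every valuation, returns $d$ whenever at least two of its three arguments are equal to $d$.
\end{lem}
\begin{proof}
By induction on $A$. If $A$ is an atom, $\top$ or $\bot$, it has at most one value and we return the first argument. For a conjunction we work componentwise. For $A=B\to C$ we take $\lambda f.\lambda g.\lambda h.\lambda x.(m_C\ (f\ x)\ (g\ x)\ (h\ x))$.

For $A=A_1\vee A_2$ we analyse the three arguments. If they are $\omega_ix$, $\omega_iy$, $\omega_iz$ with the same $i$, we return $\omega_i(m_{A_i}\ x\ y\ z)$. Otherwise exactly two of them are on the same side, and we return the first of these two. This is correct because, if two arguments are equal, they are these two.
\end{proof}

\begin{defn}
\begin{enumerate}
\item A \emph{point} for $\Gamma\vdash A$ is a pair $(e,a)$, where $e=(v,\rho)$ is an environment of $\Gamma$ and $a\in|A|_v$.
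\item A \emph{goal} is a sequent $\Gamma\vdash A$ with a list of points $(e_1,a_1),\dots,(e_k,a_k)$, where $k\geq0$. It is \emph{small} if $k\leq2$. Its \emph{restrictions} are obtained by deleting any number of points.
\item A \emph{solution} of the goal is a term $\Gamma\vdash t:A$ such that $t(e_i)=a_i$ for all $i$.
\end{enumerate}
\end{defn}

A goal with no point asks only for provability. Goals play the role of the relations of varying arity of Jung and Tiuryn \cite{JT}. The proof of the next lemma is that of Baker and Pixley \cite{BP}.

\begin{lem}\label{two}
A goal has a solution iff each of its small restrictions has one. A solution can be computed from solutions of these restrictions.
\end{lem}
\begin{proof}
A solution of a goal solves its restrictions. For the converse we use induction on $k$, the case $k\leq2$ being trivial. For $j=1,2,3$, let $t_j$ solve the goal without its $j$-th point. At each point at least two of the $t_j$ have the prescribed value, so $(m_A\ t_1\ t_2\ t_3)$ is a solution.
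\end{proof}

\begin{defn}
Let $g$ be a goal with environments $e_i=(v_i,\rho_i)$. The \emph{column} of a variable $x:B$ is $(B,\rho_1(x),\dots,\rho_k(x))$. Two goals are \emph{equivalent} if they have the same conclusion, the same lists $v_1,\dots,v_k$ and $a_1,\dots,a_k$, and the same set of columns.
\end{defn}

\begin{lem}\label{rename}
If $g$ has a solution and $g'$ is equivalent to $g$, then $g'$ has a solution of the same size, which is normal if the first one is.
\end{lem}
\begin{proof}
Replace each free variable by a variable of $g'$ with the same column.
\end{proof}

\subsection{The equations}

Fix $F$ and let $\mathcal A$ be the set of its atoms. Until the end of section \ref{proofmain}, all the formulae in goals are subformulae of $F$. There are then finitely many classes of small goals. We choose in each class a representative without repeated columns.

To each class we associate an unknown, written $n_g$ for any $g$ in the class. The unknowns range over $\{0,1\}$, with $1+1=1$. For a goal $h$ with any number of points, $[h]$ is the product of the $n_{h'}$ over the small restrictions $h'$ of $h$.

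\begin{defn}
Let $g$ be the goal $\Gamma\vdash A$ with points $(e_i,a_i)$, where $e_i=(v_i,\rho_i)$. The \emph{decompositions} of $g$ are the following lists of goals.
\begin{enumerate}
\item The empty list, if $A=\top$ or if some $x:A$ in $\Gamma$ has $\rho_i(x)=a_i$ for all $i$.
\item Take an instance of application, pairing, projection, injection or $\varepsilon$ that derives $\Gamma\vdash A$ from premises $\Gamma\vdash B_j$. For each $i$, choose values $b_{ij}\in|B_j|_{v_i}$ from which this operation gives $a_i$. The list has, for each $j$, the goal $\Gamma\vdash B_j$ with points $(e_i,b_{ij})$.
\item If $A=B\to C$, the single goal $\Gamma,x:B\vdash C$ with points $(e_i[x:=b],a_i(b))$, for all $i$ and all $b\in|B|_{v_i}$.
\item Choose a formula $B_1\vee B_2$ and values $s_i\in|B_1\vee B_2|_{v_i}$. The first goal is $\Gamma\vdash B_1\vee B_2$ with points $(e_i,s_i)$. It is followed, for $j=1,2$, by the goal $\Gamma,x:B_j\vdash A$ with a point $(e_i[x:=b],a_i)$ for each $i$ such that $s_i=(j,b)$.
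\end{enumerate}
The system $E(F)$ has, for each representative $g$, the equation
$$n_g=\sum\ [h_1]\cdots[h_m],$$
where the sum is over the decompositions $(h_1,\dots,h_m)$ of $g$.
\end{defn}

\noindent{\bf Comments}

Goals with no point are needed. A branch of a case analysis must be filled with a proof even if no environment reaches it. The same holds for the body of a function whose domain is empty.

Only the third clause can produce a goal that is not small. This is where lemma \ref{two} will be used.

\subsection{Proof of theorem \ref{main}}\label{proofmain}

\begin{lem}\label{least}
In the least solution of $E(F)$, $n_g=1$ iff $g$ has a solution.
\end{lem}
\begin{proof}
By lemma \ref{rename} we may always replace a small goal by its representative. The right-hand sides are monotone, so the least solution is reached by iteration from $0$.

We build a solution of $g$ by induction on the round at which $n_g$ becomes $1$. Some decomposition of $g$ has $[h_j]=1$ for all $j$ at the previous round. The small restrictions of each $h_j$ thus have solutions, and so has $h_j$ by lemma \ref{two}. The typing rule corresponding to the decomposition turns these into a solution of $g$.

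Conversely, a goal that has a solution has a normal solution $t$, in which all types are subformulae of $F$. We prove $n_g=1$ by induction on the size of $t$. The last rule of $t$ gives a decomposition of $g$, where the $b_{ij}$ or the $s_i$ are the values of the corresponding subterms. The immediate subterms of $t$ solve the goals $h_j$, and therefore all their small restrictions. By induction $[h_j]=1$ for all $j$, so $n_g=1$.
\end{proof}

A table $T$ for $F$ defines a goal $g_T$, with empty context and one point for each valuation. By lemmas \ref{two} and \ref{least}, $T$ is the table of a proof iff $[g_T]=1$ in the least solution, and in this case we have built such a proof. It remains to go through all the tables.

Let $s$ be the size of $F$. The sets $|B|_v$ have at most $\tow(O(s))$ elements. The number of columns, of classes, of decompositions, of rounds and of tables, and the size of the terms built, are bounded by a fixed elementary function of this quantity. This proves theorem \ref{main}. \qed

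\begin{cor}
Consider first-order sentences whose quantifiers range over the proofs of given formulae and whose atomic statements have the form $t\approx u$. Their truth is decidable. In particular, isomorphism and retraction of formulae, and higher-order unification with closed solutions, are decidable modulo $\approx$.
\end{cor}
\begin{proof}
The relation $\approx$ is a decidable congruence, and each quantifier can be restricted to the list given by theorem \ref{main}.
\end{proof}

\noindent{\bf Remark}

Theorem \ref{main} fails if atoms are allowed to have two values. Knowing the number of tables, we could enumerate proofs until all the tables have appeared. This would decide $\lambda$-definability over a two-element set, which is impossible \cite{Jo}.

\subsection{Proof of theorem \ref{identity}}

Let $\Gamma_v$ contain a variable of type $X$ for each atom true in $v$, and a variable of type $\neg X$ for each false one. It has a single environment $e_v$. The next lemma is the usual construction of decision trees \cite{AU}.

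\begin{lem}\label{full}
Every element of $|A|_v$ is the value at $e_v$ of a term in the context $\Gamma_v$.
\end{lem}
\begin{proof}
We prove three things by induction on $A$: each value is defined by a term; equality with each value is tested by a term of type $A\to\B$; and $\neg A$ is provable from $\Gamma_v$ if $|A|_v$ is empty. Only the case $A=B\to C$ needs an argument.

If $|B|_v$ is empty, the unique function is defined with $\varepsilon$ and the proof of $\neg B$. Otherwise a function is defined by testing its argument against each element of $|B|_v$. A function is tested by applying it to each element of $|B|_v$. Finally, if $|A|_v$ is empty then $B$ and $\neg C$ are provable, hence so is $\neg A$.
\end{proof}

\noindent\emph{1 implies 2.} Suppose that the tables of $t$ and $u$ differ at $v$. By lemma \ref{full} there is $\Gamma_v\vdash M:F\to\B$ such that $(M\ t)$ and $(M\ u)$ have the values of $\true$ and $\false$. In $\Gamma_v$ there is no neutral term of disjunctive type and no term of type $\bot$. So a normal term of type $\B$ is an injection, and is $\beta\eta$-equal to $\true$ or to $\false$. Thus $M$ distinguishes $t$ and $u$.

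\medskip
\noindent\emph{2 implies 1.} By Glivenko's theorem a consistent context has an environment. At this environment, $(M\ t)$ and $(M\ u)$ have the same value.

\medskip
\noindent\emph{3 implies 2.} An atom has at most one value.

\medskip
\noindent\emph{2 implies 3.} We use contexts with constraints, as in \cite{ADHS}, and a partial surjection, as in \cite{Fr}. In this proof, $=$ between terms denotes the congruence of item 3.

The $\eta$-rule for $\vee$ allows reasoning by cases, so the terms of type $\B$ in a context $\Gamma$ form a Boolean algebra. For such a term $b$, let $t|b$ be $(b\ [y.\omega_1t,\ y.\omega_2\star])$, and write $t=_bu$ for $t|b=u|b$. For $s:A_1\vee A_2$, let $\side_i(s):\B$ test whether $s$ is on side $i$. We have the following facts.

\begin{itemize}
\item[(a)] If $t=_bu$ then $N[z:=t]=_bN[z:=u]$. The relation $t=_bu$ is preserved when $b$ decreases or $\Gamma$ grows. If it holds for $b$ and $b'$, it holds for their join. It always holds for $b=\false$, and $\true=_b\false$ holds only in that case. All this is checked by cases on $b$ and $b'$.
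\item[(b)] If $(t\ x)=_b(u\ x)$ in $\Gamma,x:B$, with $x$ fresh, then $t=_bu$ in $\Gamma$. Indeed, for $r=t$ and for $r=u$,
$$r|b=\big(\lambda x.(\,(r\ x)|b\ \,[y.y,\ y.(u\ x)]\,)\big)|b.$$
\item[(c)] Let $b\leq\side_i(s)$ in $\Gamma$. An equality $=_b$ between terms of $\Gamma$ that holds in $\Gamma,x:A_i$ already holds in $\Gamma$. Indeed, for $i=1$, we have $t|b=(s\ [x.t|b,\ y.\omega_2\star])$. Moreover, in $\Gamma,x:A_i$ we have $s=_b\omega_is^x$, where $s^x=(s\ [y.y,\ y.x])$ for $i=1$. The case $i=2$ is symmetric.
\end{itemize}

A \emph{condition} is a pair $(\Gamma,b)$ with $b\neq\false$ in $\Gamma$. An \emph{extension} of it is a condition $(\Gamma',b')$ with $\Gamma\subseteq\Gamma'$ and $b'\leq b$. Two terms are \emph{apart} at a condition if they are equal in none of its extensions.

We claim that, if $t\neq_bu$ in $\Gamma$, then $t$ and $u$ are apart at some extension of $(\Gamma,b)$. The proof is by induction on their type. At an atom, $\top$ or $\bot$, all terms are equal. At a conjunction, two of the projections differ. At an implication, $(t\ x)$ and $(u\ x)$ differ by (b). In both cases the induction hypothesis and (a) conclude. At a disjunction we may, by (a), decrease $b$ so that $b\leq\side_i(t)$ and $b\leq\side_j(u)$, keeping $t\neq_bu$. If $i\neq j$, the terms are apart. If $i=j$, then $t^x\neq_bu^x$ in $\Gamma,x:A_i$ by (c), and we conclude as before.

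Now let $t\neq u$ be proofs of $F$. Start from a condition at which they are apart, and build a sequence of successive extensions that meets the following countably many requirements.
\begin{itemize}
\item Each term of disjunctive type, in any of the contexts, becomes equal to an injection. This is possible by (a) and (c).
\item For any terms $f,f'$ of the same type $B\to C$, either they become equal, or $(f\ x)$ and $(f'\ x)$ become apart for some $x$. This is possible by (b) and the claim.
\end{itemize}
Let $\mathcal M(A)$ be the set of terms of type $A$ in these contexts, two terms being identified if they become equal. Each context is consistent, since $b\neq\false$. The contexts increase and there are finitely many valuations, so some valuation $v$ satisfies all of them. Then $v$ satisfies $A$ whenever $\mathcal M(A)$ is non-empty.

Define a relation $\sim$ between $\mathcal M(A)$ and $|A|_v$. It is the full relation at atoms, $\top$ and $\bot$, and it is componentwise at conjunctions. We put $m\sim(i,a)$ if $m=\omega_im'$ with $m'\sim a$. We put $f\sim g$ if $m\sim a$ implies $(f\ m)\sim g(a)$.

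By induction on $A$, each element of $\mathcal M(A)$ is related to at least one value, and each value to at most one element. At a disjunction this uses the first requirement. Let $A=B\to C$ and $f\in\mathcal M(A)$. If $a$ is related to some $m$, which is then unique, choose $g(a)$ related to $(f\ m)$. Otherwise choose any $g(a)$ in $|C|_v$, which is non-empty because $v$ satisfies $A$ and $B$. Then $f\sim g$. If $f$ and $f'$ are related to the same $g$, then $(f\ m)=(f'\ m)$ for all $m$, so $f=f'$ by the second requirement.

By the usual induction on terms, each closed term is related to its value. As $t$ and $u$ are different in $\mathcal M(F)$, their values at $v$ are different. \qed

\begin{cor}\label{beta}
If $F$ is built from negations, then $\approx$ and $\be$ coincide on its proofs. The number of proofs of $F$ modulo $\beta\eta$ is thus finite and computable.
\end{cor}
\begin{proof}
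Scherer \cite{Sc} proved that two terms are $\beta\eta$-equal iff they have the same value for every interpretation of the atoms by finite sets. Take such an interpretation, and let $v$ make true the atoms that are non-empty. Consider the logical relation between the two interpretations that is full at atoms.

At a formula $\neg A$, both sets are empty or both are singletons, and the relation is a bijection. The connectives preserve bijections, so it is a bijection at $F$. The two values of a proof are related. Hence its table determines its value in every finite interpretation.
\end{proof}

\subsection{From machines to formulae}

We now prove theorem \ref{lower}.

\begin{defn}
\begin{enumerate}
\item A \emph{key} is a formula $X^\circ=\neg X\vee\neg\neg X$, where $X$ is an atom.
\item A \emph{sum} is a disjunction of one or more members, each being a key or $\top$. A value of a sum \emph{selects} one of its members.
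\item A \emph{simple} formula has the form $C_1\to\dots\to C_r\to O$, where $r\geq0$, the $C_i$ are simple and $O$ is a sum. We call $O$ its \emph{conclusion}.
\item Let $e$ be an environment of $\Gamma$. A value $c$ of a formula $C$ is \emph{accessible} from $e$ if some term $\Gamma\vdash t:C\vee\top$ has $t(e)=(1,c)$. A key is accessible if its value is.
\end{enumerate}
\end{defn}

\noindent{\bf Remarks}

A key has exactly one value in every valuation. We therefore regard the values of a formula built from keys and $\top$ as independent of $v$. Such a formula is a classical tautology and is built from negations. Below, keys with different names are built on different atoms.

The values of the variables are accessible. By nesting case analyses, so is the value of any term whose free variables have accessible values. If $(i,c)$ is accessible, so is $c$. An accessible value remains so when variables are added to $e$.

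\begin{lem}\label{inversion}
Let $e=(v,\rho)$ be an environment of a context $\Gamma$ of simple formulae. A key $K$ is accessible from $e$ iff there are a variable $x:C_1\to\dots\to C_r\to O$ in $\Gamma$ and accessible values $c_1,\dots,c_r$ such that $\rho(x)(c_1)\cdots(c_r)$ selects $K$.
\end{lem}
\begin{proof}
Say that $K$ is \emph{produced} if the second condition holds. A produced key is accessible by the remarks. For the converse, call a value of a sum \emph{good} if it selects $\top$ or a produced key.

Let $e'$ extend $e$ to a context $\Gamma,\Delta$. Assume that each variable of $\Delta$ has a value accessible from $e$. Assume also that either its type is a sum and its value is good, or its type is $\neg X$ or $\neg\neg X$ with $X^\circ$ produced. We show by induction that each normal term $\Gamma,\Delta\vdash t:O$, where $O$ is a sum, has a good value at $e'$. The lemma is the case where $\Delta$ is empty and $O=K\vee\top$.

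There is no term of type $\bot$, since the context has an environment. The case $O=\top$ is trivial. The other cases are as follows.
\begin{itemize}
\item $t$ is neutral. It is a variable of $\Delta$, or a variable of $\Gamma$ applied to terms with accessible values. Its value is good.
\item $t$ is a case analysis of a neutral term. The type of this term is a sum, and its value is accessible and good as above. So the variable of the branch that is taken can be added to $\Delta$, and the induction hypothesis applies to this branch.
\item $t=\omega_it'$ and $O$ is not a key. The induction hypothesis applies to $t'$.
\item $t=\omega_it'$ and $O=X^\circ$. Then $t'$ proves $\neg X$ or $\neg\neg X$. If $X^\circ$ were not produced, changing the truth value of $X$ in $v$ would keep $\Gamma,\Delta$ true and make this formula false. \qedhere
\end{itemize}
\end{proof}

We write $\Gamma\to G$ for the iterated implication from the formulae of $\Gamma$ to $G$.

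\begin{proof}[Proof of theorem \ref{lower}, item 1]
The following problem is \textsc{Nexptime}-complete \cite{PRA}. We are given a conjunction $\varphi$ of clauses $d_1,\dots,d_k$ in variables $p_1,\dots,p_n,y_1,\dots,y_m$, and sets $I_j\subseteq\{1,\dots,n\}$. We ask whether each $y_j$ can be made a function of the $p_i$ with $i\in I_j$ so that $\varphi$ holds for all values of $p_1,\dots,p_n$.

For $b\in\{0,1\}$, the keys $P_i^b$ and $Y_j^b$ stand for the literals $p_i=b$ and $y_j=b$. We use further keys $Z_d$, $R_i$, $S_i^b$, $T_i^b$. The context $\Gamma$ has the following hypotheses.
\begin{itemize}
\item $f_j:(P_{i_1}^0\vee P_{i_1}^1)\to\dots\to(P_{i_r}^0\vee P_{i_r}^1)\to Y_j^0\vee Y_j^1$, where $I_j=\{i_1,\dots,i_r\}$.
\item $L\to Z_d$ for each literal $L$ of each clause $d$, and $Z_{d_1}\to\dots\to Z_{d_k}\to R_n$.
\item $g_i^b:(P_i^b\to R_i\vee\top)\to S_i^b\vee T_i^b$ and $S_i^0\to T_i^0\to S_i^1\to T_i^1\to R_{i-1}$, for $1\leq i\leq n$.
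\end{itemize}
Let $F=\Gamma\to R_0\vee\top$. It has a proof that always answers $\omega_2\star$. So $\#(F)\neq1$ iff $R_0$ is accessible from some environment $e=(v,\rho)$ of $\Gamma$.

For a word $w=b_1\dots b_i$, let $e_w$ be $e$ extended by variables of types $P_1^{b_1},\dots,P_i^{b_i}$. We use lemma \ref{inversion} repeatedly.

Let $w$ have length $n$. The keys $P_i^b$ accessible from $e_w$ are those given by $w$. Hence each $f_j$ has exactly one accessible list of arguments, and exactly one of $Y_j^0,Y_j^1$ is accessible. It follows that $R_n$ is accessible iff $\varphi$ holds at $w$, the $y_j$ being computed by the $\rho(f_j)$.

Let $w$ have length $i-1$. The key $R_{i-1}$ is accessible from $e_w$ iff both $S_i^b$ and $T_i^b$ are, for $b=0$ and $b=1$. The formula $P_i^b\to R_i\vee\top$ has two values. The one that selects $\top$ is always accessible. The other is accessible from $e_w$ iff $R_i$ is accessible from $e_{wb}$, by application in one direction and abstraction in the other. So $R_{i-1}$ is accessible from $e_w$ iff, for both $b$, $\rho(g_i^b)$ is injective and $R_i$ is accessible from $e_{wb}$.

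Therefore $R_0$ is accessible from $e$ iff all the $\rho(g_i^b)$ are injective and the $\rho(f_j)$ solve the problem.
\end{proof}

For the second item we need a formula with many values, in which having one value gives access to no other. Let $D_0=\top$ and $D_{l+1}=D_l\to Q_l\vee Q'_l$, where the $Q_l,Q'_l$ are keys. The formula $D_l$ is simple and has $\tow(l)$ values.

A \emph{source} of $D_l$ is a variable of type $C_1\to\dots\to C_r\to D_l$, with $r\geq0$. An environment \emph{supplies} the values of $D_l$ obtained by applying the value of a source to accessible arguments.

\begin{lem}\label{rigid}
Let $l\geq1$. Let $e$ be an environment of a context of simple formulae, in which only the sources of $D_l$ have a key $Q_k$ or $Q'_k$, $k<l$, in their conclusion. Let $\Sigma$ be a set with at most one element. Assume that every extension of $e$ by one variable of type $D_{l-1}$ supplies only values of $D_l$ that are in $\Sigma$. Then every value of $D_l$ accessible from $e$ is in $\Sigma$.
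\end{lem}
\begin{proof}
By induction on $l$. Let $g$ be accessible. Take any value $a$ of $D_{l-1}$, and extend $e$ to $e'$ by a variable $z$ with this value. Then $a$ is the only value of $D_{l-1}$ accessible from $e'$. This is trivial if $l=1$. Otherwise it follows from the induction hypothesis, since $z$ is the only source of $D_{l-1}$.

The key selected by $g(a)$ is accessible from $e'$. By lemma \ref{inversion}, $g(a)=d(a)$ for some $d$ supplied by $e'$. Thus $\Sigma=\{d\}$ and, as $a$ was arbitrary, $g=d$.
\end{proof}

\begin{proof}[Proof of theorem \ref{lower}, item 2]
The problem is in \textsc{Tower} by theorem \ref{main}.

For hardness we use the usual coding of a deterministic Turing machine by tiles (see \cite{BGG}). A tiling is a map $\theta$ from $\mathbb N^2$ to a finite set of tiles that respects a horizontal and a vertical compatibility relation and puts a given tile $c_0$ at the origin. The tile $c_0$ forces the first row, and the rows code the successive configurations. An accepting configuration is copied for ever, and a rejecting one has no next row. Thus, from an instance of a problem in \textsc{Tower}, we get in elementary time a set of tiles and an integer $n\geq1$, in unary, such that:
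\begin{itemize}
\item for a negative instance there is no tiling;
\item for a positive instance there are $N<\tow(n)$ and a tiling such that $\theta(x,y)=\theta(\min(x,N),\min(y,N))$.
\end{itemize}

\noindent\emph{The formula.} Let $H_0,H_1,V_0,V_1$ be four copies of $D_n$ with disjoint keys. They stand for the even and odd columns and rows. Put $\overline{H_i}=H_{1-i}$ and $\overline{V_j}=V_{1-j}$. We use further keys $K$, $K_U$, $T_{ij}^c$ and $W$. The context $\Gamma$ has the following hypotheses, for $i,j\in\{0,1\}$.
\begin{itemize}
\item $o_H:K\to H_0$, $o_V:K\to V_0$, and $s_U:K_U\to U\to\overline U$ for each copy $U$.
\item $\tau_{ij}:H_i\to V_j\to\bigvee_cT_{ij}^c$, where $c$ ranges over the tiles.
\item $K\to T_{00}^c\to W$, for $c\neq c_0$.
\item $K_{H_i}\to T_{ij}^c\to T_{1-i,j}^{c'}\to W$, if $c'$ is not allowed to the right of $c$.
\item $K_{V_j}\to T_{ij}^c\to T_{i,1-j}^{c'}\to W$, if $c'$ is not allowed above $c$.
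\item $\ell:(L_1\to\dots\to L_q\to\B)\to\B$, where $L_1,\dots,L_q$ are all the keys.
\end{itemize}
Let $F=\Gamma\to G\vee\top$, where $G$ is the conjunction of the nine formulae
$$K\to W\vee\top,\qquad K_{H_i}\to H_i\to V_j\to W\vee\top,\qquad K_{V_j}\to H_i\to V_j\to W\vee\top.$$

\noindent\emph{Correct environments.} In an environment $e$ of $\Gamma$, we denote the value of a hypothesis by its name and omit the arguments that are keys. Call $e$ \emph{correct} if $\tau_{00}(o_H,o_V)=c_0$ and, for all $i,j,x,y$, the tile $\tau_{ij}(x,y)$ allows $\tau_{1-i,j}(s_{H_i}(x),y)$ to its right and $\tau_{i,1-j}(x,s_{V_j}(y))$ above it.

A correct environment gives a tiling, by iterating the maps $s_U$ from $o_H$ and $o_V$. Conversely, a positive instance has a correct environment. To see this, number the values of $D_n$ from $0$ to $N'=\tow(n)-1$. Let $o_H=o_V=0$ and $\tau_{ij}(x,y)=\theta(2x+i,2y+j)$. Let $s_U(x)=x$ for $U=H_0,V_0$, and $s_U(x)=\min(x+1,N')$ for $U=H_1,V_1$.

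A \emph{probe} of $e$ is an extension of $e$ by values for the arguments of one conjunct of $G$. Consider the probe given by $K_{H_i}$, $x$ and $y$. By lemma \ref{inversion}, $K_{H_i}$ is the only accessible key among $K$ and the $K_U$. This remains true when variables whose types are copies of some $D_l$, $l<n$, are added. So, among $o_H$, $o_V$ and the $s_U$, only $s_{H_i}$ can supply a value.

By lemma \ref{rigid}, $x$ is the only accessible value of $H_i$, $y$ is the only one of $V_j$, and $V_{1-j}$ has none. The same lemma shows that $x$ remains the only one when we add a variable whose type is the domain of $H_{1-i}$. A last application of it shows that $s_{H_i}(x)$ is the only accessible value of $H_{1-i}$. By lemma \ref{inversion}, $W$ is therefore accessible from this probe iff the horizontal constraint fails at $x,y$. The other probes are treated in the same way. Hence $e$ is correct iff $W$ is accessible from none of its probes.

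\medskip
\noindent\emph{The count.} The sets of environments of $\Gamma$ defined by terms of type $\B$ form a finite Boolean algebra. Call its minimal non-empty sets \emph{cells}. Using definition by cases, $\#(F)$ is the product, over the cells, of the number of functions defined on the cell by terms $\Gamma\vdash t:G\vee\top$.

Fix a cell. A term $t$ stays on the same side throughout the cell. There it agrees either with $\omega_2\star$ or, since $G$ is provable, with some $\omega_1t'$. On the cell, the values of $t':G$ are described by the set of probes at which it selects $W$. These sets include the empty set. They are closed under symmetric difference, because exclusive or is definable on $W\vee\top$. So their number is a power $2^k$, and the cell contributes the factor $1+2^k$. This factor is even iff $k=0$, that is, iff all the environments in the cell are correct.

For a negative instance there is no correct environment, so $\#(F)$ is odd.

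For a positive instance, take a correct environment $(v,\rho)$ in which $\rho(\ell)$, whose domain has two elements, is injective. Let $(v',\rho')$ be in the same cell. Applying $\ell$ to the two constant functions shows that $\rho'(\ell)=\rho(\ell)$. Let $z$ be any variable of $\Gamma$. Take lemma \ref{full} for the valuation where all atoms are true, and substitute keys for the atoms. This gives a term of type $L_1\to\dots\to L_q\to\B$ that tests whether $z$ has the value $\rho(z)$. Applying $\ell$ to it shows that $\rho'(z)=\rho(z)$. Thus the whole cell is correct, and $\#(F)$ is even.
\end{proof}

\section{Examples}

\noindent{\bf Example 1}

Let $F=(X\to\B)\to\B$. It has 4 values when $X$ is true and 2 when $X$ is false, so it has 8 tables. Since $X$ is not provable from $z:X\to\B$, a normal term of type $\B$ cannot use $z$. Hence $\#(F)=2$.

Every goal $z:X\to\B\vdash\B$ with one point has a solution, but such a goal with two different prescribed values has none. So the number two in lemma \ref{two} cannot be lowered.

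\medskip
\noindent{\bf Example 2}

Let $F=((X\to\B)\to\B)\to(X\to\B)\to\B$, and call the hypotheses $f$ and $z$. There are 10 environments and 1024 tables. Again $X$ is not provable, so a normal term of type $\B$ can only inspect terms $(f\ N)$.

The three environments where $f$ is constantly true therefore cannot be separated, nor can the three where it is constantly false. Each of the other four is singled out by the values of $(f\ \lambda x.\true)$, $(f\ \lambda x.\false)$ and $(f\ z)$. In these, a proof learns the value of $z$ without having a proof of $X$. There are six cells, and $\#(F)=64$.

\medskip
\noindent{\bf Example 3}

Let $\mathbf k$ be the disjunction of $k\geq1$ copies of $\top$, and let
$$F_k=(\mathbf k\to X\vee Y\vee Z)\to(X\wedge Y\wedge Z)\vee\top.$$
Suppose that the value of the hypothesis misses a disjunct. It is logically related to the same function in the valuation where the missed atom is false, and there every proof answers $\omega_2\star$. So every proof gives this answer on it. On each surjective function, a proof can choose its answer independently. Hence
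$$\#(F_k)=2^{\,3^k-3\cdot2^k+3}.$$
Up to $\approx$, the formula $F_2$ has one proof, $F_3$ has $64$ and $F_4$ has $2^{36}$.

\end{document}
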